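# Do ReLU Networks Learn Sinusoids? The Exact Maximum-Margin Solution of Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained to add residues modulo a prime $p$ learn periodic weights. Margin maximization is known to explain this for the quadratic activation, where every optimal neuron is a sinusoid. We solve the corresponding problem for ReLU. For every odd prime, we determine the maximum $\ell_2$-normalized margin of a sufficiently wide two-layer ReLU network and characterize all networks that attain it. The margin is asymptotic to $1/(2\sqrt2\,\omega p)$, where $\omega=\sqrt6+\arctan\sqrt{3/2}$. Each optimal neuron has one fundamental frequency, but its input weights form a flat-topped wave: for large $p$, about 73% of them take one of the two extreme values. Input phases add to the output phase, and all frequencies receive equal weight. Up to scale, these networks are also the global minimizers of cross entropy, label smoothing, focal loss and centered square loss over explicit ranges of positive weight decay. The proof combines a level-set decomposition with the theorems of Pollard and Vosper on sumsets.

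## 1 Introduction

Modular addition has been a standard test case for feature learning since the discovery of grokking [1]. Studies of trained networks [2, 3, 4] report three recurring properties:

1. ***One frequency per neuron:*** the weights of each neuron oscillate at a common frequency.
2. ***Phase addition:*** the output phase is the sum of the two input phases.
3. ***Frequency coverage:*** a wide network spreads its neurons over all frequencies.

Morwani et al. [4] proved all three for maximum-margin networks with quadratic activation under the $L_{2,3}$ norm. Recent analyses of training on group composition also use quadratic or polynomial activations [5, 6]. For these activations the Fourier transform separates the problem by frequency.

ReLU couples the frequencies, and the experimental evidence for it is mixed. Approximately sinusoidal weights appear in [4], whereas Swaroop [7] reports nearly binary square waves, with intermediate values only near the sign changes. To our knowledge, neither the maximum margin nor the optimal neurons have been determined for ReLU.

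**Contributions.** We determine both, for every odd prime and the usual weight-decay norm. Our main result can be summarized as follows.

> *Every neuron of a wide maximum-margin ReLU network is a flat-topped wave with one fundamental frequency. Its input weights have two plateaus, joined by monotone transitions with explicitly determined values.*

The three properties above follow (Corollary 1), although every harmonic is present in the output weights. We also show that the conclusion holds without sending the regularization to zero.

> *Cross entropy, label smoothing, focal loss and centered square loss have the same global minimizers up to scale, over explicit ranges of weight decay.*

We prove exact attainment at width $p^2(p-1)/2$. For narrower networks, we show that $O(\varepsilon^{-2}\log p)$ neurons achieve a $1-\varepsilon$ fraction of the optimal margin, and that any constant fraction forces spectral concentration.

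## 2 The Problem Setup

Let $p=2n+1$ be an odd prime. We identify $\mathbb R^p$ with the functions on $\mathbb Z_p$, and write $|c|\in\{0,\dots,n\}$ for the cyclic distance from $c$ to $0$. Norms and inner products are Euclidean. For $g\in\mathbb R^p$, put
$$g^\circ=g-\frac1p\sum_c g(c),\qquad \hat g(\xi)=\sum_c g(c)e^{-2\pi \mathrm i\xi c/p}.$$

On one-hot inputs $a,b\in\mathbb Z_p$, a two-layer ReLU network of width $m$ outputs
$$f_\theta(a,b)=\sum_{i=1}^m\big(u_i(a)+v_i(b)\big)_+\,w_i\in\mathbb R^p .$$
Its neurons are $\theta_i=(u_i,v_i,w_i)\in(\mathbb R^p)^3$, and $\|\theta\|^2=\sum_i\|\theta_i\|^2$.

### 2.1 Training Losses

Let $z$ be a logit vector, $y$ its label and $P=\operatorname{softmax}(z)$. We consider four losses:

- **Cross entropy (CE):** $-\log P_y$.
- **Label smoothing (LS):** $-(1-\alpha)\log P_y-\frac\alpha p\sum_c\log P_c$, with $0\le\alpha<1$.
- **Focal loss (FL):** $-(1-P_y)^\kappa\log P_y$, with $\kappa>0$.
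- **Centered square loss (MSE):** $\|z-(e_y-\mathbf 1/p)\|^2$.

Given a loss $\ell$ and weight decay $\lambda>0$, the objective is
$$\mathcal R(\theta)=\frac1{p^2}\sum_{a,b}\ell\big(f_\theta(a,b),a+b\big)+\lambda\|\theta\|^2. \tag{1}$$

### 2.2 Problem Formulation Based on the Margin

The margin of a network is
$$\operatorname{mar}(\theta)=\min_{a,b}\ \min_{c\ne a+b}\big[f_\theta(a,b)_{a+b}-f_\theta(a,b)_c\big].$$
We seek the maximizers of $\operatorname{mar}(\theta)/\|\theta\|^2$. Global minimizers of (1) with CE approach the maximum of this ratio as $\lambda\to0$ [8].

## 3 Understanding ReLU Features Through Margin Maximization

We first describe the optimal wave, and then the networks built from it.

### 3.1 A Flat-Topped Wave

Define an $n\times n$ matrix $G$ and a number $\Lambda=\Lambda_p$ by
$$G_{ij}=\frac{(2\min(i,j)-1)(p+1-2\max(i,j))}{2p},\qquad 
\Lambda=\max_{\substack{V_1\ge\dots\ge V_n\ge0\\ V\ne0}}\frac{V^\top GV}{\|V\|^2}. \tag{2}$$

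**Proposition 1 (Optimal Profile).** *Problem (2) has a unique maximizer $U$ with $U_1=1$. Let $q$ be the positive integer with*
$$q^2-q+1\le6\Lambda<q^2+q+1, \tag{3}$$
*and define $\vartheta\in(0,\pi)$ by $4\sin^2(\vartheta/2)=1/\Lambda$. Then $q\le n$ and, for some $B>0$,*
$$U_i=1\quad(i\le q),\qquad U_i=B\sin\big((n+1-i)\vartheta\big)\in(0,1)\quad(q<i\le n).$$
*With $\omega=\sqrt6+\arctan\sqrt{3/2}\approx3.3356$, we have, as $p\to\infty$,*
$$\frac{\sqrt\Lambda}{p}\to\frac1{2\omega},\qquad \frac{2q}p\to\frac{\sqrt6}{\omega}\approx0.734.$$

The proof in Appendix A also gives a recurrence that determines $\Lambda$ exactly.

**Definition 1 (Wave).** A function $h:\mathbb Z_p\to\mathbb R$ is a *wave* if its values in nonincreasing order are
$$U_1,\dots,U_n,\ 0,\ -U_n,\dots,-U_1,$$
and every set $\{h>t\}$ is a cyclic interval, possibly empty or full.

A wave has two plateaus of length $q$. Its other values may be divided in any way between the rising and falling transitions. For $V\in\mathbb R^n$, we also put
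$$T_V(c)=\sum_{i=1}^{|c|}V_i,\qquad T=T_U .$$
Thus $T$ is a triangle wave with a rounded top.

### 3.2 Global Optimality

**Theorem 1 (Maximum-Margin Networks).** *Let*
$$\gamma_p=\frac{\sqrt{\Lambda/2}}{p(p-1)}=\frac{1+o(1)}{2\sqrt2\,\omega\,p}.$$
*At every width, $\operatorname{mar}(\theta)\le\gamma_p\|\theta\|^2$. A nonzero network attaining equality exists whenever $m\ge p^2(p-1)/2$. Equality holds if and only if both of the following conditions hold.*

*(a) Every neuron has the form*
$$u(a)=\rho\,h(ka),\qquad v(b)=-u(c_0-b),\qquad w(c)=\rho\sqrt{2/\Lambda}\;T^\circ\big(k(c-c_0)\big), \tag{4}$$
*where the wave $h$, the scale $\rho\ge0$, the frequency $k\in\mathbb Z_p\setminus\{0\}$ and the shift $c_0\in\mathbb Z_p$ may depend on the neuron.*

*(b) For all $a,b$, we have $f_\theta(a,b)=\gamma_p\|\theta\|^2(e_{a+b}-\mathbf 1/p)$.*

We call a nonzero network *optimal* if it attains equality. The proof is in Appendix B. It begins, as in [4], by replacing the minimum margin with an average that is additive over neurons. We then decompose each neuron into level sets, which reduces the problem to counting solutions of $a+b=a'+b'$ in pairs of sets. Pollard's theorem shows that arithmetic progressions maximize these counts, and Vosper's theorem forces them to share a difference. The inverse of that difference is the frequency.

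**Corollary 1 (Spectrum and Classifier).** *Let $\theta$ be optimal, with $\|\theta\|=1$.*

1. *In each nonzero neuron, the frequencies $\pm k$ carry more than 86% of $\|w\|^2$, and more than 95% for large $p$. Nevertheless, $\hat w(\xi)\ne0$ for every $\xi\ne0$.*
2. *Phases add: $\hat u(\xi)\hat v(\xi)\overline{\hat w(\xi)}\ge0$ for every neuron and every $\xi$.*
3. *The classifier vectors form a simplex equiangular tight frame: $\sum_iw_iw_i^\top=\frac1{2(p-1)}(I-\mathbf 1\mathbf 1^\top/p)$.*
4. *For each pair $\pm k$, the neurons of that frequency have total squared norm $2/(p-1)$.*

To treat (1), we use a version of the contrastive property of Zhou et al. [9]. Let
$$t(z,y)=z_y-\frac1{p-1}\sum_{c\ne y}z_c .$$

**Definition 2 (Contrastive Loss).** A loss is *contrastive with function $\phi$* if $\ell(z,y)\ge\phi(t(z,y))$, where equality holds whenever $z$ is a multiple of $e_y-\mathbf 1/p$, and only if all $z_c$ with $c\ne y$ are equal.

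**Theorem 2 (Positive Weight Decay).** *Let $m\ge p^2(p-1)/2$ and $\eta=\lambda/\gamma_p$. Suppose that $\ell$ is contrastive and that $\phi(t)+\eta t$ has a unique global minimizer $t^\star$, which is positive. Then the global minimizers of (1) are exactly the optimal networks with $\|\theta\|^2=t^\star/\gamma_p$. The hypotheses hold in the following ranges.*

| CE | LS | FL | MSE |
|---|---|---|---|
| $\eta<1-\frac1p$ | $\eta<(1-\alpha)(1-\frac1p)$ | $\eta<(1-\frac1p)^{\kappa+1}$ | $\eta<2(1-\frac1p)$ |

Our last result concerns arbitrary widths. Let
$$\beta(w)=\max_{\xi\ne0}\frac{2|\hat w(\xi)|^2}{p\|w\|^2}$$
be the largest share of $\|w\|^2$ carried by one pair of frequencies, with $\beta(0)=0$.

**Theorem 3 (Narrow Networks).** *Let $0<\varepsilon<1$.*

*(a) If $m\ge8640\,\varepsilon^{-2}\log p$, some network with $\|\theta\|=1$ has margin at least $(1-\varepsilon)\gamma_p$.*

*(b) At any width, if $\|\theta\|=1$ and $\operatorname{mar}(\theta)\ge(1-\varepsilon)\gamma_p$, then $\sum_i\|\theta_i\|^2\beta(w_i)\ge(1-\varepsilon)^2/2$.*

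McCracken et al. [10] argue that logarithmically many frequencies suffice for modular addition. Part (a) shows that logarithmically many neurons already give nearly the best normalized margin.

## 4 Examples

The equations of Appendix A give the following profiles.

| $p$ | $\Lambda_p$ | $U$ | $p\gamma_p$ (rounded) |
|---|---|---|---|
| 3 | $1/3$ | $(1)$ | 0.204 |
| 5 | $7/10$ | $(1,1)$ | 0.148 |
| 7 | $26/21$ | $(1,1,1)$ | 0.131 |
| 11 | $(75+\sqrt{2545})/44$ | $(1,1,1,1,0.715\ldots)$ | 0.119 |
| $p\to\infty$ | $\sim p^2/(4\omega^2)$ | plateau, then sine arc | 0.106 |

For $p\le7$, the waves are square waves with one zero entry. For larger $p$, the remaining values lie in two transitions between the plateaus. This agrees qualitatively with the weights reported in [7].

## 5 Conclusion

We have characterized the maximum-margin wide two-layer ReLU networks for addition modulo an odd prime. Their periodicity comes from an extremal property of arithmetic progressions, and their plateaus come from the monotonicity constraint in (2).

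**Scope.** The results concern global optima on the full addition table. They do not establish convergence of gradient descent or identify the smallest width that attains $\gamma_p$. Composite moduli remain open, since subgroups change the extremal sets.

# Appendices

**Organization and Basic Tools.** Appendix A proves Proposition 1, Appendix B proves Theorem 1, and Appendix C proves the remaining results. We use two classical theorems. For $A,B\subset\mathbb Z_p$, let $r(c)$ count the pairs $(a,b)\in A\times B$ with $a+b=c$.

**Pollard's theorem [11].** *For integers $1\le t\le\min(|A|,|B|)$,*
$$\sum_c\min(t,r(c))\ge t\min(p,|A|+|B|-t).$$

**Vosper's theorem [12].** *If $|A|,|B|\ge2$ and $|A+B|=|A|+|B|-1\le p-2$, then $A$ and $B$ are arithmetic progressions with a common difference.*

Put $d_A(c)=|A\triangle(A+c)|$, which is unchanged if $A$ is replaced by its complement. If $A$ is a progression of size $j\le n$ and difference $\delta\ne0$, then
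$$d_A(c)=2\min(|c/\delta|,j). \tag{5}$$
For $2\le j\le n$, the function $d_A$ therefore determines $\delta$ up to sign. The complement of a progression is a progression with the same difference.

The next lemma is a standard consequence of the two theorems; see [13] for related rearrangement inequalities.

**Lemma 1.** *Let $|A|=j$ and $|B|=l$, with $1\le j,l\le n$. Let $I,J$ be cyclic intervals of these sizes. Then $\langle d_A^\circ,d_B^\circ\rangle\le\langle d_I^\circ,d_J^\circ\rangle$. If equality holds and $j,l\ge2$, then $A$ and $B$ are progressions with a common difference.*

*Proof.* We have $d_A(c)=2j-2|A\cap(A+c)|$. Counting solutions of $a-a'=b'-b$ gives
$$\langle d_A^\circ,d_B^\circ\rangle=4\Big(\sum_c r(c)^2-\frac{j^2l^2}p\Big).$$
Now $r^2=r+2\sum_{t\ge1}(r-t)_+$, $\sum_c r(c)=jl$ and $r\le\min(j,l)$. For $t\le\min(j,l)$, Pollard's theorem yields
$$\sum_c(r(c)-t)_+\le jl-t(j+l-t)=(j-t)(l-t).$$
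Intervals attain all these bounds, which proves the inequality. Equality at $t=1$ means $|A+B|=j+l-1\le p-2$, so Vosper's theorem applies. ∎

## A Proof of Proposition 1

**Preliminaries.** The set $\{c:|c|\ge i\}$ has $p+1-2i$ elements. Expanding $T_V$ in the indicators of these sets gives
$$\|T_V^\circ\|^2=2V^\top GV. \tag{6}$$
Taking $V=\mathbf 1$, for which $T_V(c)=|c|$, we obtain
$$\Lambda\ge\frac{(p+1)(p^2+3)}{48p}\ge\max\Big(\frac13,\frac{p^2}{48}\Big). \tag{7}$$

A maximizer $U$ exists by compactness. Normalize it by $U_1=1$ and put $\psi=GU$, whose entries are positive. Set $U_{n+1}=\psi_{n+1}=0$ and $\psi_0=-\psi_1$. Taking second differences in (2) gives
$$2\psi_i-\psi_{i-1}-\psi_{i+1}=U_i\qquad(1\le i\le n). \tag{8}$$

**Only the first block can be flat.** Let $E_j=\sum_{i=1}^j(\psi_i-\Lambda U_i)$, with $E_0=0$. Raising the first $j$ entries of $U$ by a common amount preserves feasibility, so $E_j\le0$. If $U_j>U_{j+1}$, we may also lower them slightly, so $E_j=0$.

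Let $[a,b]\subset[1,n]$ be a maximal block on which $U$ is constant. Since $E_{a-1}=0\ge E_a$, we have $\psi_a\le\Lambda U_a$. In particular, $U_a>0$. Hence $U_b>U_{b+1}$, even when $b=n$, and $E_b=0\ge E_{b-1}$. Thus
$$\psi_a\le\Lambda U_a=\Lambda U_b\le\psi_b. \tag{9}$$

Let $[1,q]$ be the first block. Then $\psi_{q+1}\le\Lambda U_{q+1}<\Lambda\le\psi_q$. The sequence $\psi$ is concave by (8), so it strictly decreases from index $q$ onward. By (9), every later block is a singleton, and
$$\psi_i=\Lambda U_i,\qquad\psi_{i+1}=(2-1/\Lambda)\psi_i-\psi_{i-1}\qquad(q<i\le n). \tag{10}$$

**Uniqueness.** For $0\le i\le q+1$, equation (8) and $\psi_0=-\psi_1$ give
$$\psi_i=K\Big(i-\frac12\Big)-\frac{i(i-1)}2,\qquad K=\frac{2\Lambda}q+\frac{q^2-1}{3q},$$
where the value of $K$ comes from $E_q=0$. Consequently,
$$\psi_q=\Lambda+\frac{q-1}q\Big(\Lambda-\frac{q^2-q+1}6\Big),\qquad
\psi_{q+1}=\Lambda+\frac{q+1}q\Big(\Lambda-\frac{q^2+q+1}6\Big). \tag{11}$$
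The inequalities $\psi_{q+1}<\Lambda\le\psi_q$ now give (3). When $q=1$, the left inequality in (3) follows from (7) instead.

The intervals in (3) are disjoint, so $\Lambda$ determines $q$. Equations (10) and (11) then determine $U$. Solving (10) backward from $\psi_{n+1}=0$ gives
$$\psi_i=\psi_n\frac{\sin((n+1-i)\vartheta)}{\sin\vartheta}\qquad(q\le i\le n+1), \tag{12}$$
which is the stated form.

Conversely, suppose a trial value of $\Lambda$ in (3), (10) and (11) gives $q\le n$ and $\psi_{q+1}\ge\dots\ge\psi_{n+1}=0$. The resulting $U$ is feasible, satisfies (8), and has the trial value as its Rayleigh quotient. So $\Lambda_p$ is the largest such value.

**Asymptotics.** By (7), $\Lambda\to\infty$. Hence $\vartheta\sqrt\Lambda\to1$, and (3) gives $q\vartheta\to\sqrt6$. Also,
$$\psi_q=\Lambda+O(q),\qquad \psi_q-\psi_{q+1}=q-K=q/3+O(1).$$
Put $\varphi=(n+1-q)\vartheta$. Positivity of $\psi_q,\dots,\psi_n$ in (12) implies $0<\varphi<\pi$. Moreover,
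$$\frac{1-\cos\vartheta+\sin\vartheta\cot\varphi}{\vartheta}=\frac{\psi_q-\psi_{q+1}}{\vartheta\psi_q}\longrightarrow\sqrt{2/3}.$$
Thus $\varphi\to\arctan\sqrt{3/2}$ and $(n+1)\vartheta\to\omega$. Both limits in the proposition follow. ∎

## B Proof of Theorem 1

For $u,v\in\mathbb R^p$, define
$$D_{u,v}(c)=\sum_a|u(a)+v(c-a)|,\qquad D_u(c)=\sum_a|u(a)-u(a-c)|.$$

### B.1 Main Proof

**Upper bound.** Let $M(\theta)=p^{-2}\sum_{a,b}t(f_\theta(a,b),a+b)$. This is the average of the gaps whose minimum is the margin, so $\operatorname{mar}(\theta)\le M(\theta)$.

We have $t(w,y)=\frac p{p-1}w^\circ(y)$ and $x_+=(x+|x|)/2$. The linear part of the activation contributes nothing to $M$, because $\sum_{a,b}(u(a)+v(b))w^\circ(a+b)=0$. Therefore
$$M(\theta)=\frac1{2p(p-1)}\sum_i\langle D^\circ_{u_i,v_i},w_i\rangle. \tag{13}$$
For one neuron, put $R^2=\|u\|^2+\|v\|^2$. Lemma 3 below gives
$$\langle D_{u,v}^\circ,w\rangle\le\|D_{u,v}^\circ\|\|w\|\le2\sqrt{2\Lambda}\,R\|w\|\le\sqrt{2\Lambda}\,(R^2+\|w\|^2). \tag{14}$$
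Summing over neurons proves
$$\operatorname{mar}(\theta)\le M(\theta)\le\gamma_p\|\theta\|^2. \tag{15}$$

**Equality.** A nonzero neuron attains equality throughout (14) exactly when $(u,v)$ attains equality in Lemma 3 and
$$w=D_{u,v}^\circ/(2\sqrt{2\Lambda}). \tag{16}$$
By that lemma, these are precisely the nonzero neurons of the form (4). Hence $M(\theta)=\gamma_p\|\theta\|^2$ is equivalent to (a).

Equality in $\operatorname{mar}(\theta)\le M(\theta)$ means that all gaps are equal. Under (a), each $w_i$ has sum zero, and so does each output vector. Equal gaps are then equivalent to (b).

**Attainment.** Fix a wave $h$ and $\rho>0$. For every $k\in\{1,\dots,n\}$ and $a_0,b_0\in\mathbb Z_p$, take the neuron
$$u(a)=\rho h(k(a-a_0)),\quad v(b)=-\rho h(k(b_0-b)),\quad w(c)=\rho\sqrt{2/\Lambda}\,T^\circ(k(c-a_0-b_0)). \tag{17}$$
Translates of waves are waves, so these $np^2$ neurons satisfy (a). Set any further neurons to zero.

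By Lemma 2, $\sum_x(h(x)-h(x-s))_+=\frac12D_h(s)=2T(s)$. Summing over $a_0$ and $b_0$ therefore gives
$$f_\theta(a,b)_c=2\rho^2\sqrt{2/\Lambda}\sum_{k=1}^nF\big(k(c-a-b)\big),\qquad F(x)=\sum_sT^\circ(s)T^\circ(s+x).$$
The function $F$ is even. For $c\ne a+b$, the sum over $k$ thus equals $\frac12\sum_{x\ne0}F(x)$, while for $c=a+b$ it equals $nF(0)$. All gaps are equal, so both inequalities in (15) are tight. ∎

### B.2 Supporting Lemmas

We first bound the contribution of a single function.

**Lemma 2.** *We have $\|D_u^\circ\|\le4\sqrt\Lambda\,\|u\|$. For $u\neq0$, equality holds if and only if $u(a)=\rho h(ka)$ for a wave $h$, some $\rho>0$ and some $k\ne0$. In that case, $D_u(c)=4\rho T(kc)$.*

*Proof.* Sort the values of $u$ as $x_1\ge\dots\ge x_p$. Let $A_j$ be the positions of the first $j$ values, and put $\mu_j=x_j-x_{j+1}$. The identity
$$|x-y|=\int_{\mathbb R}|\mathbf 1_{x>t}-\mathbf 1_{y>t}|\,dt \tag{18}$$
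gives $D_u=\sum_{j=1}^{p-1}\mu_jd_{A_j}$.

Put $V_j=(x_j-x_{p+1-j})/2$ for $1\le j\le n+1$. Then $V_1\ge\dots\ge V_{n+1}=0$, and $\mu_j+\mu_{p-j}=2(V_j-V_{j+1})$ for $j\le n$. If $I_j$ is an interval of size $j$, equation (5) shows that
$$\sum_{j=1}^{p-1}\mu_jd_{I_j}(c)=4\sum_{j=1}^n(V_j-V_{j+1})\min(|c|,j)=4T_V(c). \tag{19}$$
Expand $\|D_u^\circ\|^2$ and apply Lemma 1 to each pair of sets, replacing sets of size greater than $n$ by their complements. With (6), this gives
$$\|D_u^\circ\|^2\le16\|T_V^\circ\|^2=32V^\top GV\le32\Lambda\|V\|^2\le16\Lambda\|u\|^2. \tag{20}$$
The last step uses $x_j^2+x_{p+1-j}^2\ge2V_j^2$.

Suppose that $u\ne0$ attains equality. The last inequality in (20) forces $x_{p+1-j}=-x_j$ for all $j$. The middle one forces $V=\rho U$ with $\rho>0$, by Proposition 1. The first one forces equality in Lemma 1 for every pair with $\mu_i\mu_j>0$, including $i=j$.

Thus any two sets $A_j$ with $\mu_j>0$ and $2\le j\le p-2$ are progressions with a common difference. Differences are unique up to sign, so one difference $\delta$ serves for all of them. Sets of size $1$ or $p-1$ are progressions with every nonzero difference. Hence $a\mapsto u(\delta a)/\rho$ is a wave, and we take $k=\delta^{-1}$.

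Conversely, if $u(a)=\rho h(ka)$, then (19) gives $D_u(c)=4\rho T(kc)$, and equality holds throughout (20). ∎

Next we show that the two input vectors of an extremal neuron determine each other up to a shift.

**Lemma 3.** *We have*
$$\|D_{u,v}^\circ\|\le2\sqrt{2\Lambda}\,\big(\|u\|^2+\|v\|^2\big)^{1/2}.$$
*For $(u,v)\ne0$, equality holds if and only if $u(a)=\rho h(ka)$ as in Lemma 2 and $v(b)=-u(c_0-b)$ for some $c_0$. In that case, $D_{u,v}(c)=4\rho T(k(c-c_0))$.*

*Proof.* Put $y(a)=-v(-a)$, $A_t=\{u>t\}$ and $B_t=\{y>t\}$. We identify sets with their indicators. By (18), $D_{u,v}(c)=\int|A_t\triangle(B_t+c)|\,dt$. For $\xi\ne0$, it follows that
$$\hat D_{u,v}(\xi)=-2\int\hat A_t(\xi)\overline{\hat B_t(\xi)}\,dt .$$
Set $S_u(\xi)=\int|\hat A_t(\xi)|^2dt$, and define $S_y$ in the same way. These integrands vanish for large $|t|$. We obtain
$$\hat D_u(\xi)=-2S_u(\xi),\qquad|\hat D_{u,v}(\xi)|\le S_u(\xi)+S_y(\xi). \tag{21}$$
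Parseval's identity and Lemma 2 now give
$$\|D_{u,v}^\circ\|\le\tfrac12\|D_u^\circ+D_y^\circ\|\le2\sqrt\Lambda(\|u\|+\|y\|)\le2\sqrt{2\Lambda}\big(\|u\|^2+\|v\|^2\big)^{1/2}.$$

Suppose that equality holds and $(u,v)\ne0$. Then $\|u\|=\|y\|$, and both functions attain equality in Lemma 2. So $A_t$ and $B_t$ are progressions of the same size for each $t$.

Equality also holds in (21) for each $\xi\ne0$. Hence there are numbers $\zeta_\xi$ of modulus one with
$$\hat A_t(\xi)=\zeta_\xi\hat B_t(\xi)\quad\text{for almost every }t.$$
Both sides are right-continuous step functions of $t$, so this holds for every $t$.

Taking moduli shows that $d_{A_t}=d_{B_t}$. By (5), applied to complements if necessary, $A_t=B_t+c_t$ for some $c_t$. When $B_t$ is nonempty and proper, $\hat B_t(1)$ is a nonzero geometric sum, so $e^{-2\pi \mathrm ic_t/p}=\zeta_1$. One shift $c_0$ therefore works for every level. This gives $u(a)=y(a-c_0)$, that is, $v(b)=-u(c_0-b)$.

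Conversely, this relation implies $D_{u,v}(c)=D_u(c-c_0)$, and Lemma 2 completes the proof. ∎

## C Proofs of Corollary 1 and Theorems 2 and 3

### C.1 Proof of Corollary 1

**Part 1.** A nonempty proper interval has no vanishing Fourier coefficient. So (21) gives $\hat T(\xi)=-S_h(\xi)/2<0$ for all $\xi\ne0$, and hence $\hat w(\xi)\ne0$.

For $1\le\xi\le n$, let $\beta_\xi$ be the share of $\|T^\circ\|^2$ at $\pm\xi$. The share of $\|w\|^2$ at $\pm k$ is $\beta_1$, which equals one when $p=3$. Assume $p\ge5$. We have $\sum_c(T(c+1)-T(c))^2=2\|U\|^2$ and $\|T^\circ\|^2=2\Lambda\|U\|^2$, so Parseval's identity gives
$$\sum_{\xi=1}^n4\beta_\xi\sin^2(\pi\xi/p)=1/\Lambda .$$
Put $s=4\sin^2(\pi/p)$. For $2\le\xi\le n$, we have $4\sin^2(\pi\xi/p)\ge4s\cos^2(\pi/p)$. Therefore
$$1-\beta_1\le\frac{(\Lambda s)^{-1}-1}{4\cos^2(\pi/p)-1}. \tag{22}$$
By (7) and $\sin^2x\ge x^2(1-x^2/3)$,
$$\Lambda s\ge\frac{\pi^2}{12}\Big(1+\frac1p\Big)\Big(1-\frac{\pi^2}{3p^2}\Big)\ge\frac{\pi^2}{12}.$$
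The right side of (22) is thus at most $(12/\pi^2-1)/(4\cos^2(\pi/5)-1)<0.14$. By Proposition 1, it tends to $(\omega^2/\pi^2-1)/3<0.05$.

**Part 2.** Equation (4) gives $\hat u(\xi)\hat v(\xi)=-e^{-2\pi \mathrm i\xi c_0/p}|\hat u(\xi)|^2$. By the sign of $\hat T$, the coefficient $\hat w(\xi)$ is a nonnegative multiple of $-e^{-2\pi \mathrm i\xi c_0/p}$.

**Part 3.** The vectors $u_i$ and $v_i$ have sum zero. Summing Theorem 1(b) over the pairs with $a+b=c$ gives
$$\tfrac12\sum_iD_{u_i,v_i}(c)\,w_i=p\gamma_p(e_c-\mathbf 1/p).$$
Subtract the average over $c$ and use (16). The claim follows because $p\gamma_p/\sqrt{2\Lambda}=1/(2(p-1))$.

**Part 4.** Index frequencies by the group $\mathbb Z_p^\times/\{\pm1\}$, and let $m_k$ be the total squared norm at frequency $k$. Part 3 says that $\sum_i|\hat w_i(\xi)|^2$ is constant over $\xi\ne0$. Since $\|w_i\|^2=\|\theta_i\|^2/2$, this means
$$\sum_k(m_k-1/n)\,\beta_{\xi/k}=0\qquad\text{for every }\xi .$$
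The matrix $(\beta_{\xi/k})$ is strictly diagonally dominant because $\beta_1>1/2$. Hence $m_k=1/n$. ∎

### C.2 Proof of Theorem 2

Write $t_{ab}=t(f_\theta(a,b),a+b)$. By (15), $\lambda\|\theta\|^2\ge\eta M(\theta)$. Therefore
$$\mathcal R(\theta)\ge\frac1{p^2}\sum_{a,b}\big(\phi(t_{ab})+\eta t_{ab}\big)\ge\phi(t^\star)+\eta t^\star .$$
Optimal networks with squared norm $t^\star/\gamma_p$ exist and attain this bound, by Theorem 1. Conversely, equality forces $M(\theta)=\gamma_p\|\theta\|^2$, all $t_{ab}=t^\star$, and equal incorrect logits on each input. Thus $\operatorname{mar}(\theta)=t^\star=\gamma_p\|\theta\|^2$.

It remains to check the four losses. Put $Q(t)=(1+(p-1)e^{-t})^{-1}$. As in [9], Jensen's inequality gives $P_y\le Q(t(z,y))$, with equality exactly when the incorrect logits are equal.

**CE and LS.** The LS loss equals $-\log P_y+\alpha(1-1/p)t(z,y)$, and CE is the case $\alpha=0$. Take $\phi(t)=-\log Q(t)+\alpha(1-1/p)t$. This function is strictly convex, with $\phi'(0)=-(1-\alpha)(1-1/p)$. In the stated range, $\phi(t)+\eta t$ has negative derivative at zero and tends to infinity as $t\to\infty$.

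**FL.** The loss strictly decreases in $P_y$, so take $\phi=-(1-Q)^\kappa\log Q$. Then $\phi'=-\chi(Q)$, where
$$\chi(Q)=(1-Q)^\kappa(1-Q-\kappa Q\log Q),\qquad
\frac{\chi'(Q)}{(1-Q)^\kappa}=\kappa\big(1-(\kappa+1)Q\big)\frac{-\log Q}{1-Q}-(2\kappa+1).$$
The last expression strictly decreases from $+\infty$ on $(0,1/(\kappa+1))$ and is negative on $[1/(\kappa+1),1)$. So $\chi$ first increases from $1$ and then decreases to $0$. For $0<\eta<1$, the derivative $\phi'+\eta$ therefore changes sign exactly once, from negative to positive. The change occurs at a positive $t$ because $\chi(1/p)\ge(1-1/p)^{\kappa+1}>\eta$.

**MSE.** The orthogonal projection of $z$ onto the line through $e_y-\mathbf 1/p$ is $t(z,y)(e_y-\mathbf 1/p)$. So we can take $\phi(t)=(1-1/p)(t-1)^2$, which gives $t^\star=1-\eta/(2(1-1/p))>0$. ∎

### C.3 Proof of Theorem 3

**Part (a).** We use Maurey's sampling method. Draw a neuron uniformly from (17), scaled to unit norm. For a fixed triple with $c\ne a+b$, the variable
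$$X=(u(a)+v(b))_+\big(w(a+b)-w(c)\big)$$
has mean $\gamma_p$.

Both $u$ and $v$ have norm $1/2$ and have $2q$ entries of maximal modulus. The first factor of $X$ is thus at most $1/\sqrt{2q}$. Also, $0\le D_{u,v}\le\sqrt p$, so by (16) the second factor has modulus at most $\sqrt p/(2\sqrt{2\Lambda})$. Equations (3) and (7) give $3q^2>p^2/8$, and hence $q>p/5$. Consequently,
$$\frac{|X|}{\gamma_p}\le\sqrt{\frac pq}\,\frac{\sqrt2\,p^2}{4\Lambda}\le12\sqrt{10}.$$

Take $m$ independent neurons and scale each by $m^{-1/2}$. By Hoeffding's inequality, a given gap is below $(1-\varepsilon)\gamma_p$ with probability at most $e^{-m\varepsilon^2/2880}\le p^{-3}$. There are fewer than $p^3$ gaps, so some sample has the required margin.

**Part (b).** Use the sorted values $x_j$ from Lemma 2. Since $D_u(0)=0$, Fourier inversion and (21) give
$$\sum_{\xi\ne0}S_u(\xi)=\frac12\sum_{a,a'}|u(a)-u(a')|=\sum_j(p+1-2j)x_j\le\frac{p^{3/2}}{\sqrt3}\|u\|.$$
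By Parseval's identity and (21), each neuron therefore satisfies
$$\langle D_{u,v}^\circ,w\rangle\le\sqrt{p/3}\,(\|u\|+\|v\|)\max_{\xi\ne0}|\hat w(\xi)|\le\frac p2\sqrt{\frac{\beta(w)}3}\,\|(u,v,w)\|^2 .$$
Substitute this into (13), and use (7) to bound $\gamma_p$ from below:
$$\frac{1-\varepsilon}{4\sqrt6\,(p-1)}\le(1-\varepsilon)\gamma_p\le M(\theta)\le\frac{\sum_i\|\theta_i\|^2\sqrt{\beta(w_i)}}{4\sqrt3\,(p-1)} .$$
Since $\sum_i\|\theta_i\|^2=1$, the Cauchy–Schwarz inequality gives the claim. ∎
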